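# Penalty Growth and Sample Complexity of the Stochastic Augmented Lagrangian Method with Predetermined Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic augmented Lagrangian method of Geiersbach, Suchan, and Welker near a regular KKT point with $\nu\ge1$ active constraints on a Riemannian Hilbert manifold. The noise is bounded and nondegenerate, the batch sizes $m_k$ are predetermined, and the inner loops are sufficiently long, with steps of the order of the inverse penalty parameter. We prove that the penalty parameter is almost surely bounded along convergent runs, for all such problems, if and only if $\sum_k(m_k/m_{k+1})^{\nu/2}<\infty$. Every schedule with this property has superpolynomial sample complexity on a strongly convex quadratic problem when the initial penalty is large. Geometric schedules also miss the Monte Carlo rate by a power once the penalty is large. Finally, we give a quadratic problem on which the published experimental parameters almost surely lead to a nonstationary point.

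**Keywords.** augmented Lagrangian, stochastic optimization, penalty parameter, lower bounds, Riemannian manifold

**AMS subject classifications.** 90C15, 90C30, 65K05, 60F15

## 1 Introduction

This paper is about the limits of a method for the problem
$$
\min_{u\in\mathcal U}\ \{j(u):=\mathbb E[J(u,\xi)]\}\quad\text{s.t.}\quad h_i(u)=0\ \ (i\in\mathcal E),\qquad h_i(u)\le0\ \ (i\in\mathcal I), \tag{P}
$$
where $\mathcal U$ is a Riemannian manifold, $\xi$ is a random vector, and $h=(h_1,\dots,h_n)^\top$ is deterministic.

Motivated by shape optimization, Geiersbach, Suchan, and Welker [9] combine a safeguarded augmented Lagrangian method with the randomly stopped mini-batch gradient method of [10]. The batch sizes $m_k$ are fixed in advance. The penalty parameter $\mu_k$ is raised whenever an infeasibility measure fails to contract. They obtain KKT limit points on the event that $\mu_k$ is bounded [9, Theorem 2.2]. They obtain linear or superlinear rates if the inner errors are small relative to the current residual [9, Theorem 2.3]. We ask whether a batch schedule can guarantee a bounded penalty, and what this costs.

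For deterministic problems, the penalty stays bounded near regular solutions when the subproblem tolerances are tied to the current infeasibility or residual [1, 5, 12]. The stochastic method in [6] uses a constant penalty, and the one in [7] raises it on a fixed schedule. Liu and O'Neill [14] keep the contraction test and prove upper complexity bounds whether or not the penalty is bounded. Noisy updates of merit parameters are studied in [3], and it is remarked in [11] that noise can trigger false updates in an exact penalty method. For recursions with a fixed order of convergence, the efficient sampling rates are described in [15]. There, geometric growth is the right choice for a linearly convergent recursion, and faster growth wastes samples. We know of no earlier lower bound or threshold for the contraction test under noise.

Near a regular KKT point with $\nu$ active constraints, and under Assumptions 1 and 2 below, we show that the test is governed by
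$$
S_k:=\sum_{i=1}^k\Big(\frac{m_i}{m_{i+1}}\Big)^{\nu/2}.
$$
On convergent runs, $\log\mu_k=O(S_k)$ almost surely (a.s.), and this order is attained for every schedule with $S_\infty=\infty$. A bounded penalty is therefore guaranteed exactly when $S_\infty<\infty$, which forces factorial growth of $m_k$. The consequences for the primal-dual error after $W$ samples are as follows.

| Order of $m_k$ | $\log\mu_k$ | Error |
|---|---|---|
| $k^s$, $s>4$ | $\asymp k$ | $\ge c(\log W)^{-2-s/2}$ |
| $\kappa^k$, $\kappa>1$ | $\asymp k$ | $\ge W^{-1/2+\theta}$ for some $\theta>0$ |
| $(k!)^s$, $0<s<2/\nu$ | $\asymp k^{1-s\nu/2}$ | $W^{-1/2+o(1)}$ |
| $(k!)^s$, $s>2/\nu$ | bounded | $W^{-o(1)}$ |

Rows one, two, and four hold a.s. on convergent runs whose penalty reaches a fixed, sufficiently large level. Row three holds with probability close to one for a suitable local start with large initial parameters. The error in row four needs a curvature condition, which holds if the Hessian of the Lagrangian is coercive. Among these four families, the Monte Carlo exponent $1/2$ thus occurs only where noise drives the penalty slowly to infinity.

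In Section 2, we recall the method and prove these statements. Section 3 treats quadratic model problems and the parameters used in the experiments of [9]. Section 4 discusses the scope of the results.

## 2 Optimization Approach

We fix the setting in Section 2.1 and state the algorithm in Section 2.2. In Section 2.3, we estimate the distribution of the output of one inner loop, uniformly in the penalty parameter. In Section 2.4, we use this to count the penalty increases and the samples.

### 2.1 Background and Notation

Let $\mathcal U$ be a smooth manifold modeled on a separable Hilbert space, with a smooth strong Riemannian metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and distance $\mathrm d$. This includes all finite-dimensional Riemannian manifolds. Locally, $\exp_z^{-1}z'$ and $\mathrm d(z,z')^2=\|\exp_z^{-1}z'\|^2$ are smooth in $(z,z')$, and $\nabla_z\mathrm d(z,z')^2=-2\exp_z^{-1}z'$; see [13].

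The Euclidean norm is $|\cdot|$, and $\pi_B$ is the projection onto a closed convex set $B$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. The Lagrangian is $\mathcal L(u,\lambda)=j(u)+\lambda^\top h(u)$, and
$$\mathbf K=\{y\in\mathbb R^n: y_i=0\ (i\in\mathcal E),\ y_i\le0\ (i\in\mathcal I)\}.$$

We fix a KKT point $(\hat u,\hat\lambda)$ with $\nu\ge1$ active constraints, equalities included. These form a map $h_{\mathcal A}\colon\mathcal U\to\mathbb R^\nu$ with derivative $A(u)\colon T_u\mathcal U\to\mathbb R^\nu$. We identify $\mathbb R^\nu$ with the multipliers whose inactive components vanish.

**Assumption 1.**

(i) The functions $j$ and $h$ are $\mathcal C^2$ near $\hat u$, the map $A(\hat u)$ is onto, $\hat\lambda_i>0$ for all active inequalities, and $\operatorname{Hess}_u\mathcal L(\hat u,\hat\lambda)$ is coercive on $\ker A(\hat u)$.

(ii) For $u$ near $\hat u$, the noise $\zeta(u,\xi)=\nabla_uJ(u,\xi)-\nabla j(u)$ is jointly measurable, centered, and bounded in norm by a constant $M$. The covariance matrix of $A(u)\zeta(u,\xi)$ is uniformly positive definite.

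We use three results from probability theory.

- **(F1)** [16, Theorem 3.5]. The mean $\bar\zeta$ of $m$ independent centered vectors of norm at most $M$ in a separable Hilbert space satisfies $\mathbb P(\|\bar\zeta\|\ge r)\le2e^{-mr^2/(2M^2)}$.
- **(F2)** [2]. Let $Y_i\in\mathbb R^\nu$ be i.i.d. and centered, with invertible covariance $\Sigma$. The law of $m^{-1/2}\sum_{i\le m}Y_i$ differs from $\mathcal N(0,\Sigma)$ on every ball by at most $C_\nu m^{-1/2}\,\mathbb E|\Sigma^{-1/2}Y_1|^3$.
- **(F3)** [8]. A square-integrable martingale with $\mathsf M_0=0$ and predictable quadratic variation $\langle\mathsf M\rangle$ satisfies $\mathbb P(\exists k:\mathsf M_k\ge a+b\langle\mathsf M\rangle_k)\le(1+ab)^{-1}$ for $a,b>0$.

### 2.2 Augmented Lagrangian Method on Riemannian Manifolds

We use the method of [9] with the projection safeguard suggested there, and we take its iterates to be well defined.

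**Algorithm 1.** Choose $u^1$, $\lambda^1$, $\mu_1>0$, $\gamma>1$, $\tau\in(0,1)$, and a compact convex set $B\subset\mathbb R^n$. For $k=1,2,\dots$:

1. Set $w^k=\pi_B(\lambda^k)$ and $\Lambda_k(u)=\mu_k(\mathrm{Id}-\pi_{\mathbf K})(h(u)+w^k/\mu_k)$.
2. Draw $R_k$ uniformly from $\{1,\dots,N_k\}$ and set $z^{k,1}=u^k$.
3. For $i=1,\dots,R_k$, draw $m_k$ fresh independent samples and set
$$z^{k,i+1}=\exp_{z^{k,i}}\Big(-\frac{t_k}{m_k}\sum_{l=1}^{m_k}\nabla_uJ(z^{k,i},\xi^{k,i,l})-t_k\nabla h(z^{k,i})^\top\Lambda_k(z^{k,i})\Big).$$
4. Set $u^{k+1}=z^{k,R_k+1}$, $\lambda^{k+1}=\Lambda_k(u^{k+1})$, and $H_{k+1}=|\lambda^{k+1}-w^k|/\mu_k$.
5. If $k=1$ or $H_{k+1}\le\tau H_k$, set $\mu_{k+1}=\mu_k$. Otherwise the test *fails*, and $\mu_{k+1}=\gamma\mu_k$.

**Assumption 2.** The multiplier $\hat\lambda$ is interior to $B$. We have $t_k=\alpha/L_k$ and $N_k=\lceil\beta_kL_k\rceil$, where $\alpha\in(0,2)$ and $L_k=L+L'\mu_k$ with $L\ge0$ and $L'\ge\|A(\hat u)\|^2$. The numbers $\beta_k\ge1$ and the nondecreasing integers $m_k\ge1$ are deterministic and satisfy
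$$
k+\log\beta_k=o(m_k),\qquad\sum_{k=1}^\infty\frac{1+\log m_k}{\beta_k}<\infty. \tag{1}
$$

This is the form of the parameters in [9, Theorem 2.1] with a constant $\alpha$. The condition there is $\sum_k(1/m_k+1/\beta_k)<\infty$. For monotone $m_k$, only the logarithmic terms in (1) are additional requirements.

Constants $c,C>0$ may depend on the problem and on $\alpha,\gamma,\tau,L,L',B$. Unless stated otherwise, they do not depend on the initial values or on $\{m_k\}$ and $\{\beta_k\}$. We write
$$
\sigma_k=m_k^{-1/2},\qquad\rho_k=\sigma_{k+1}/\sigma_k\le1,\qquad e_k=|\lambda^k-\hat\lambda|,\qquad\varepsilon_k=\mathrm d(u^k,\hat u)+e_k,
$$
so that $S_k=\sum_{i\le k}\rho_i^\nu$. The first $k$ iterations use $W_k=\sum_{i\le k}m_iR_i$ samples. The history before iteration $k$ generates the $\sigma$-algebra $\mathcal F_k$.

In a chart, the map $(u,\lambda)\mapsto(D_u\mathcal L(u,\lambda),h_{\mathcal A}(u))$, $\lambda\in\mathbb R^\nu$, has an invertible derivative at $(\hat u,\hat\lambda)$ by Assumption 1(i). Hence there is a $\mathcal C^1$ family $(\bar u(b),\bar\lambda(b))$ through $(\hat u,\hat\lambda)$, defined for small $b\in\mathbb R^\nu$, with
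$$\nabla_u\mathcal L(\bar u(b),\bar\lambda(b))=0,\qquad h_{\mathcal A}(\bar u(b))=b.$$

**Definition 2.1.** The problem is *flat* if $\bar\lambda$ is constant near $0$, and *curved* if $D\bar\lambda(0)$ is invertible.

If the Hessian $Q$ of the Lagrangian is coercive on $T_{\hat u}\mathcal U$, then $D\bar\lambda(0)=-(AQ^{-1}A^*)^{-1}$ with $A=A(\hat u)$, so the problem is curved. The following description of an exact outer step is classical; compare [4, Proposition 2.4].

**Lemma 2.1.** *Under Assumption 1, there is $\Gamma>0$ such that, for $w\in\mathbb R^\nu$ near $\hat\lambda$ and large $\mu$, there is a pair $(z^*,\lambda^*)$, continuous in $(w,\mu)$, with*
$$
\nabla_u\mathcal L(z^*,\lambda^*)=0,\qquad\lambda^*=w+\mu h_{\mathcal A}(z^*),\qquad\mathrm d(z^*,\hat u)+|\lambda^*-\hat\lambda|\le\frac\Gamma\mu|w-\hat\lambda|.
$$
*In the flat case $\lambda^*=\hat\lambda$. In the curved case $|\lambda^*-\hat\lambda|\ge c|w-\hat\lambda|/\mu$.*

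*Proof.* For large $\mu$, the map $b\mapsto(\bar\lambda(b)-w)/\mu$ is a $\frac12$-contraction of a small closed ball around $0$. Its fixed point satisfies $|b-(\hat\lambda-w)/\mu|\le|b|/2$, and so $\frac23|w-\hat\lambda|\le\mu|b|\le2|w-\hat\lambda|$. Take $(z^*,\lambda^*)=(\bar u(b),\bar\lambda(b))$. ∎

### 2.3 Fluctuations of Inner Loop

The subproblems become ill-conditioned as $\mu$ grows. To get uniform estimates, we follow the position and the multiplier separately. For $w,\mu$ as in Lemma 2.1, let $t=\alpha/(L+L'\mu)$ and
$$
d=\mathrm d(z,z^*),\qquad y=w+\mu h_{\mathcal A}(z)-\lambda^*,\qquad g=\nabla_u\mathcal L(z,\lambda^*)+A(z)^*y.
$$
Suppose $(w,\mu)=(w^k,\mu_k)$ and $|w-\hat\lambda|$, $d$, $|y|$ are small. Then strict complementarity gives $\Lambda_k(z)=\lambda^*+y$. An inner step therefore reads $z_+=\exp_z(-t(g+\zeta))$, where $\zeta$ is the batch mean of the noise. Let $d_+,y_+$ be the values of $d,y$ at $z_+$.

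**Lemma 2.2.** *Under Assumptions 1 and 2, there are $\delta_0,c_1,C_1>0$ and $q\in(0,1)$ such that the following holds for large $\mu$. If $|w-\hat\lambda|,d,|y|,\|\zeta\|\le\delta_0$, then*
$$
\|g\|\le C(d+|y|),\qquad|y_+-y+t\mu A(z)(g+\zeta)|\le Ct\|g+\zeta\|^2, \tag{2}
$$
$$
d_+^2\le(1-c_1t)d^2+C_1t^2|y|^2+C_1t\|\zeta\|^2,\qquad|y_+|^2\le q|y|^2+C_1(d^2+\|\zeta\|^2). \tag{3}
$$

*Proof.* For large $\mu$, we have $t\mu\in[\alpha/(2L'),\alpha/L']$. The first bound in (2) holds because $\nabla_u\mathcal L(z^*,\lambda^*)=0$. The second is Taylor's formula for $h_{\mathcal A}\circ\exp_z$.

For small $\delta_0$, the eigenvalues of $t\mu A(z)A(z)^*$ lie in a fixed compact subset of $(0,2)$. So (2) gives $|y_+|\le q_0|y|+C(d+\|\zeta\|)$ with some $q_0<1$ when $t$ is small. Young's inequality yields the second bound in (3).

By Assumption 1(i) and continuity, there is $c_1>0$ such that
$$\operatorname{Hess}_u\mathcal L(u,\lambda)[v,v]\ge4c_1\|v\|^2-C|A(u)v|^2$$
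for $(u,\lambda)$ near $(\hat u,\hat\lambda)$ and all $v$. Let $\omega\colon[0,1]\to\mathcal U$ be the short geodesic from $z^*$ to $z$, and put $x=\omega'(1)$. The function $h_{\mathcal A}\circ\omega$ has increment $y/\mu$ and second derivative $O(d^2)$. Thus $|A(\omega)\omega'-y/\mu|\le Cd^2$ on $[0,1]$. Integrating the Hessian along $\omega$ and adding $y^\top A(z)x$, we obtain
$$
\langle g,x\rangle\ge(4c_1-Cd^2-C|y|)\,d^2+\Big(\frac1\mu-\frac C{\mu^2}\Big)|y|^2\ge2c_1d^2
$$
for small $\delta_0$ and large $\mu$. Smoothness of the squared distance gives
$$d_+^2\le d^2-2t\langle x,g+\zeta\rangle+Ct^2\|g+\zeta\|^2.$$
The first bound in (3) now follows from (2) and $2d\|\zeta\|\le c_1d^2+\|\zeta\|^2/c_1$. ∎

The next definitions involve constants $\delta,\eta>0$, $C_0\ge1$, and $\bar\mu\ge\max\{1,6\Gamma/\tau\}$, which are chosen in Theorem 2.1.

Iteration $k$ is *local*, an event $G_k\in\mathcal F_k$, if
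$$
\mu_k\ge\bar\mu,\qquad\lambda^k\in\mathbb R^\nu,\qquad\varepsilon_k\le\delta,\qquad\mu_k|h_{\mathcal A}(u^k)|\le2\gamma\delta.
$$
For small $\delta$, this implies $w^k=\lambda^k$. We denote the corresponding pair from Lemma 2.1 by $(z_k^*,\lambda_k^*)$.

Iteration $k$ is *typical*, an event $T_k\in\mathcal F_{k+1}$, if it is local, if
$$R_k\ge\bar R_k:=C_0\mu_k(1+\log m_k),$$
and if all its $R_k$ batch means of the noise have norm at most $\eta$. On $T_k$, let
$$
X_k=\sigma_k^{-1}\big(\mathrm d(u^{k+1},z_k^*)+|\lambda^{k+1}-\lambda_k^*|\big),
$$
and let $X_k=0$ elsewhere. Finally, put
$$
p_k=\frac{1+\log m_k}{\beta_k}+\beta_k\mu_1\gamma^ke^{-m_k\eta^2/(2M^2)},\qquad\vartheta_k=p_k+\sqrt{\sigma_k}.
$$
By (1), we have $\sum_kp_k<\infty$.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold. The constants $\delta,\eta,C_0,\bar\mu$ can be chosen so that the following hold a.s. on $G_k$.*

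*(a) $\mathbb P(T_k^c\mid\mathcal F_k)\le Cp_k$, and $T_k\subset G_{k+1}$.*

*(b) $\mathbb E[X_k^p\mid\mathcal F_k]\le C(p)$ for every $p\ge1$.*

*(c) $\mathbb P(T_k,\ e_{k+1}\le r\sigma_k\mid\mathcal F_k)\le C(r^\nu+\sqrt{\sigma_k})$ for every $r>0$.*

*(d) For every $K>0$ there is $c(K)>0$ such that, if $v\in\mathbb R^\nu$, $|v-\lambda_k^*|\le K\sigma_k$, and $0<r\le1$, then*
$$\mathbb P(T_k,\ |\lambda^{k+1}-v|\le r\sigma_k\mid\mathcal F_k)\ge c(K)r^\nu-C\vartheta_k.$$

*Proof.* We condition on $\mathcal F_k$ and mostly drop the index $k$. Since $R$ is independent of the samples, we may think of the inner loop as running for $N$ steps and being read off after $R$ steps.

**Step 1: A comparison estimate.** Let $\bar n\ge0$, and let nonnegative finite sequences satisfy
$$
P_{i+1}\le(1-c_1t)P_i+C_1t^2Q_i+C_1t\bar n,\qquad Q_{i+1}\le qQ_i+C_1(P_i+\bar n).
$$
Put $K_1=\max\{1,4C_1/(1-q)\}$ and
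$$\phi_i=(1-c_1t/2)^{i-1}(P_1+Q_1)+\max\{1,2C_1/c_1\}\,\bar n.$$
Choose $\bar\mu$ so large that Lemmas 2.1 and 2.2 apply, $2C_1K_1t\le c_1$, and $c_1t\le1-q$. If $P_i\le\phi_i$ and $Q_i\le K_1\phi_i$, then
$$
P_{i+1}\le(1-c_1t/2)\phi_i+C_1t\bar n\le\phi_{i+1},\qquad Q_{i+1}\le(qK_1+2C_1)\phi_i\le K_1\phi_{i+1}.
$$
By induction, there is a constant $C_2$ with
$$
P_i+Q_i\le C_2\big(e^{-c_1ti/2}(P_1+Q_1)+\bar n\big). \tag{4}
$$

**Step 2: Proof of (a) and (b).** Let $d_i,y_i,g_i,\zeta_i$ belong to $z^{k,i}$. Let $O_i$ be the event that $\|\zeta_l\|\le\eta$ for all $l<i$. Locality gives $d_1\le2\delta$ and $|y_1|\le(2+2\gamma)\delta$. Choose $\delta$ so small that
$$C_2\big(4+(2+2\gamma)^2\big)\delta^2+\delta^2\le\delta_0^2,$$
and choose $\eta\le\delta$ with $C_2\eta^2\le\delta^2/16$.

Apply (3) and (4) inductively to $(P_i,Q_i)=(d_i^2,|y_i|^2)$ with $\bar n=\eta^2$. This shows that $d_i,|y_i|\le\delta_0$ on $O_i$. Since $t\mu\ge\alpha/(2L')$, we can choose $C_0$ such that
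$$
C_2e^{-c_1ti/2}(d_1^2+|y_1|^2)\le\delta^2\sigma^2/16\qquad\text{for }i\ge\bar R.
$$
On $T_k$, we then have $d_{R+1}+|y_{R+1}|\le\delta/2$. Hence $\lambda^{k+1}\in\mathbb R^\nu$, $\varepsilon_{k+1}\le\delta$, and
$$\mu_{k+1}|h_{\mathcal A}(u^{k+1})|\le\gamma|\lambda^{k+1}-\lambda^k|\le2\gamma\delta.$$
So $T_k\subset G_{k+1}$. By (F1) and $\mu\le\mu_1\gamma^k$,
$$\mathbb P(T_k^c)\le\bar R/N+2Ne^{-m\eta^2/(2M^2)}\le Cp_k.$$

By Minkowski's inequality and (F1), the $L^p$ norms of $1_{O_i}d_i^2$ and $1_{O_i}|y_i|^2$ also satisfy the recursion of Step 1, now with $\bar n=C(p)\sigma^2$. Therefore
$$
\big\|1_{O_i}(d_i^2+|y_i|^2)\big\|_{L^p}\le C(p)\sigma^2\qquad\text{for }i\ge\bar R. \tag{5}
$$
Conditioning on $R$ gives (b).

**Step 3: Proof of (c) and (d).** The event $T'=\{R\ge\bar R\}\cap O_R$ contains $T_k$ and does not depend on the last batch. Write $\sigma^{-1}(\lambda^{k+1}-\lambda^*)=a+Z+\varrho$, where
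$$
a=\sigma^{-1}\big(y_R-t\mu A(z^{k,R})g_R\big),\qquad Z=-\sigma^{-1}t\mu A(z^{k,R})\zeta_R.
$$
By (2) and (5), we have $\mathbb E[1_{T'}|a|]\le C_3$ and $\mathbb E[1_{T_k}|\varrho|]\le C\sigma$. In particular, $\mathbb P(T_k,|\varrho|>\sqrt\sigma)\le C\sqrt\sigma$.

Condition on $R$ and the first $R-1$ batches, on the event $T'$. Then $a$ is fixed, and $Z$ is a normalized sum of $m$ bounded centered i.i.d. vectors. Its covariance satisfies $cI\preceq\Sigma\preceq CI$.

Let $D$ be a ball of radius $r\le1$. Changing its radius by $\sqrt\sigma$ changes its $\mathcal N(a,\Sigma)$-measure by at most $C\sqrt\sigma$. Hence (F2) and (a) give
$$
-C\vartheta_k\le\mathbb P\big(T_k,\ \sigma^{-1}(\lambda^{k+1}-\lambda^*)\in D\big)-\mathbb E\big[1_{T'}\,\mathcal N(a,\Sigma)(D)\big]\le C\sqrt\sigma.
$$
The Gaussian densities are uniformly bounded. This proves (c), which is trivial for $r>1$. If $|a|\le2C_3$ and the center of $D$ has norm at most $K$, the density on $D$ has a positive lower bound depending on $K$. Since $\mathbb P(T',|a|\le2C_3)\ge\frac12-Cp_k$, we obtain (d). ∎

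### 2.4 Penalty Growth and Cost of Outer Loop

We consider the events
$$
E=\{(u^k,\lambda^k)\to(\hat u,\hat\lambda)\},\qquad E_\mu=E\cap\{\sup\nolimits_k\mu_k\ge\mu\}.
$$
By Lemma 2.1,
$$
\varepsilon_{k+1}\le\frac{\Gamma}{\mu_k}e_k+\sigma_kX_k\qquad\text{on }T_k. \tag{6}
$$

**Lemma 2.3.** *Under Assumptions 1 and 2, $X_k=o(k^{1/4})$ a.s. Up to a null set, $E_{\bar\mu}$ is the event that all but finitely many iterations are typical.*

*Proof.* The first claim follows from Theorem 2.1(b) and the Borel–Cantelli lemma. With (1), it gives $\sigma_kX_k\to0$. So if all late iterations are typical, (6) implies convergence.

Conversely, on $E$ we eventually have $w^k=\lambda^k\in\mathbb R^\nu$. By strict complementarity, we also have $\lambda^{k+1}=\lambda^k+\mu_kh_{\mathcal A}(u^{k+1})$ eventually. Then $\mu_{k+1}|h_{\mathcal A}(u^{k+1})|\le\gamma|\lambda^{k+1}-\lambda^k|\to0$, so all late iterations are local on $E_{\bar\mu}$. Finally, $\sum_k\mathbb P(G_k\setminus T_k)<\infty$ by Theorem 2.1(a). ∎

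The next lemma is the core of the paper. With probability of order $\rho_i^\nu$, the multiplier $\lambda^{i+1}$ is by chance as accurate as $\lambda^{i+2}$ is expected to be. The measure $H_{i+2}$ is then so small that $H_{i+3}$ need not improve on it.

For the lower bound, the sampling error has to dominate the error of the exact outer step. We express this by the condition
$$
\text{the problem is flat}\quad\text{or}\quad\mu_i\min\{\rho_i,\rho_{i+1}\}\ge2\Gamma. \tag{$\mathrm N_i$}
$$
Let $\psi_i=|\lambda_i^*-\hat\lambda|/\sigma_i$ on $G_i$, and let $\Theta_k=\sum_{i\le k+2}\vartheta_i$.

**Lemma 2.4.** *Under Assumptions 1 and 2, there is a random variable $\Delta\ge0$, with $\mathbb P(\Delta>a)\le C/a$ for $a>0$, such that the following holds a.s. for all $k_0\le k$. If iterations $k_0,\dots,k$ are typical, then*
$$
\log(\mu_{k+1}/\mu_1)\le C(S_k+k_0+\Theta_k+\Delta). \tag{7}
$$
*If in addition $(\mathrm N_i)$ holds for $k_0\le i\le k$, then*
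$$
\log(\mu_{k+1}/\mu_1)\ge cS_k-C(k_0+\psi_{k_0}+\Theta_k+\Delta). \tag{8}
$$

*Proof.* Let $Y_i$ be square-integrable and $\mathcal F_{i+3}$-measurable. Apply (F3) with $b=\frac12$, with both signs, to each residue class of $i$ modulo 3. This gives
$$
\Big|\sum_{i\le k}\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big)\Big|\le\frac12\sum_{i\le k}\mathbb E[Y_i^2\mid\mathcal F_i]+\Delta\qquad\text{for all }k, \tag{9}
$$
where $\mathbb P(\Delta>a)\le36/a$. We use (9) for three sequences, none of which depends on $k_0$, and take the largest $\Delta$.

**Step 1: Upper bound.** Suppose iterations $i,i+1,i+2$ are typical and the test fails in iteration $i+2$. Since $\mu_{i+2}\ge\mu_{i+1}$, we have $|\lambda^{i+3}-\lambda^{i+2}|>\tau|\lambda^{i+2}-\lambda^{i+1}|$. By (6),
$$
\tau e_{i+1}\le e_{i+3}+2e_{i+2}\le\frac{3\Gamma}{\bar\mu}e_{i+1}+3\sigma_{i+1}(X_{i+1}+X_{i+2}).
$$
Because $\bar\mu\ge6\Gamma/\tau$, it follows that
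$$
e_{i+1}\le\frac6\tau\,\sigma_{i+1}(X_{i+1}+X_{i+2}). \tag{10}
$$
Let $U_i$ be the intersection of $T_i$ with the event (10). Theorem 2.1(b) and Markov's inequality give
$$\mathbb P(U_i\mid\mathcal F_{i+1})\le1_{T_i}\min\{1,C(\sigma_{i+1}/e_{i+1})^{\nu+1}\}.$$
A dyadic decomposition and Theorem 2.1(c) then yield
$$
\mathbb P(U_i\mid\mathcal F_i)\le C\sum_{l\ge0}2^{-l(\nu+1)}\,\mathbb P(T_i,\ e_{i+1}\le2^l\rho_i\sigma_i\mid\mathcal F_i)\le C(\rho_i^\nu+\sqrt{\sigma_i}).
$$
At most $k_0+1+\sum_{i\le k}1_{U_i}$ tests fail up to iteration $k$. So (9) with $Y_i=1_{U_i}$ proves (7).

**Step 2: An event that forces a failure.** Fix a unit vector $v\in\mathbb R^\nu$ and $r>0$ with $1-2r>\tau(1+2r)$. Let $V_i$ be the event that iterations $i,i+1,i+2$ are typical and
$$
e_{i+1}\le r\sigma_{i+1},\qquad|\lambda^{i+2}-\hat\lambda-\sigma_{i+1}v|\le r\sigma_{i+1},\qquad e_{i+3}\le r\sigma_{i+2}. \tag{11}
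$$
On $V_i$,
$$
|\lambda^{i+3}-\lambda^{i+2}|\ge(1-2r)\sigma_{i+1}>\tau(1+2r)\sigma_{i+1}\ge\tau|\lambda^{i+2}-\lambda^{i+1}|.
$$
If $\mu_{i+2}=\mu_{i+1}$, this says that $H_{i+3}>\tau H_{i+2}$. Thus the test fails in iteration $i+1$ or in iteration $i+2$.

Suppose $(\mathrm N_i)$ holds and $l\in\{i,i+1\}$. Lemma 2.1 and the monotonicity of the penalty give
$$
\psi_{l+1}\le\frac{e_{l+1}}{2\sigma_l}\le\frac{\psi_l+X_l}2\qquad\text{on }T_l. \tag{12}
$$
For typical iterations, the first condition in (11) therefore implies $\psi_{i+1}\le1$, and the second implies $\psi_{i+2}\le1$. We can thus apply Theorem 2.1(d) three times in succession, with radii $r\rho_i$, $r$, and $r$. For every $K$, this gives a constant $c'(K)>0$ with
$$
\mathbb P(V_i\mid\mathcal F_i)\ge c'(K)\rho_i^\nu-C(\vartheta_i+\vartheta_{i+1}+\vartheta_{i+2}) \tag{13}
$$
whenever $G_i$, $(\mathrm N_i)$, and $\psi_i\le K$ hold. All three conditions are $\mathcal F_i$-measurable.

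**Step 3: Lower bound.** Put $\omega_l=\sum_{i>l}2^{l-i}\rho_i^\nu$. Then $\omega_l\le1$ and $\sum_{l\le k}\omega_l\le S_k+2$. Under the hypotheses of (8), iterate (12) and apply (9) to $Y_l=\omega_lX_l$. We obtain
$$
\sum_{i=k_0}^k\rho_i^\nu\psi_i\le2\psi_{k_0}+\sum_{l\le k}\omega_lX_l\le2\psi_{k_0}+C_4(S_k+2)+\Delta.
$$
With $K=2C_4$, it follows that
$$
\sum_{i=k_0}^k\rho_i^\nu\,1_{\{\psi_i\le K\}}\ge\tfrac12S_k-C(k_0+\psi_{k_0}+\Delta).
$$
By (9), we have $\sum_{i\le k}1_{V_i}\ge\frac12\sum_{i\le k}\mathbb P(V_i\mid\mathcal F_i)-\Delta$. By Step 2, at least $\frac12\sum_{i\le k}1_{V_i}-2$ tests fail up to iteration $k$. Together with (13), this proves (8). ∎

For $\kappa\ge1$, put $\mu(\kappa)=\max\{\bar\mu,2\Gamma\sqrt\kappa\}$.

**Theorem 2.2.** *Suppose Assumptions 1 and 2 hold.*

*1) A.s. on $E$, we have $\log\mu_k=O(S_k)$. In particular, $\{\mu_k\}$ is a.s. bounded on $E$ if $S_\infty<\infty$.*

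*2) If the problem is flat and $S_\infty=\infty$, then $\log\mu_k\asymp S_k$ a.s. on $E_{\bar\mu}$.*

*3) If $m_{k+1}\le\kappa m_k$ for all $k$, then $\liminf_kk^{-1}\log\mu_k\ge c\kappa^{-\nu/2}$ a.s. on $E_{\mu(\kappa)}$.*

*Proof.* For $i>2\nu$, the inequality of arithmetic and geometric means gives
$$
\sqrt{\sigma_i}=\sqrt{\sigma_{i-2\nu}}\,\prod_{l=1}^{2\nu}\rho_{i-l}^{1/2}\le\frac{\sqrt{\sigma_{i-2\nu}}}{2\nu}\sum_{l=1}^{2\nu}\rho_{i-l}^\nu.
$$
Since $\sigma_i\to0$ and $\sum_ip_i<\infty$, we get $\Theta_k=o(S_k)+O(1)$.

On $E\setminus E_{\bar\mu}$, the penalty is bounded. On $E_{\bar\mu}$, Lemma 2.3 provides a random $k_0$ from which on all iterations are typical, and (7) gives 1). In cases 2) and 3), condition $(\mathrm N_i)$ holds for all large $i$, so (8) applies after increasing $k_0$. In case 3), we have $S_k\ge k\kappa^{-\nu/2}$. ∎

**Remark.** The growth is caused by the test. Suppose the penalty is raised only if the test fails and, in addition, $\mu_kH_{k+1}>k^{1/4}\sigma_{k-1}$. Theorem 2.1 and Lemma 2.3 are unaffected. By (6) and (10), a late failure on $E_{\bar\mu}$ has
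$$\mu_kH_{k+1}\le C\sigma_{k-1}(X_{k-1}+X_k)=o(k^{1/4}\sigma_{k-1}).$$
With this modification, the penalty is therefore a.s. bounded on $E$ for every schedule in Assumption 2.

We return to the unmodified algorithm and turn to its cost.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold.*

*1) If the problem is curved and $S_\infty<\infty$, then a.s. on $E_{\bar\mu}$, with a random implied constant,*
$$e_{k+1}\ge W_k^{-O(1/\log\log W_k)}\qquad\text{for all large }k.$$

*2) Suppose $m_{k+1}\le\kappa m_k$ for all $k$ and $\sum_km_k^{-1/4}<\infty$. Then there is $\theta=\theta(\kappa)>0$ such that a.s. on $E_{\mu(\kappa)}$,*
$$e_{k+1}\ge W_k^{-1/2+\theta}\qquad\text{for all large }k.$$
*If moreover $m_k=O(k^s)$, then $\liminf_ke_{k+1}(\log W_k)^{2+s/2}>0$ a.s. on $E_{\mu(\kappa)}$.*

*Proof.* **Case 1: Bounded penalty.** For a rational $q_*\in(0,1)$, let
$$Y_k=\sigma_k^{-1}\sum_{i>k}q_*^{k-i}\sigma_iX_i.$$
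Since $\rho_i\to0$, we have $\mathbb E[Y_k]\to0$. For every $r>0$, Theorem 2.1(c) gives
$$
\mathbb P(T_k,\ e_{k+1}\le\sigma_kY_k)\le\mathbb E[Y_k]/r+C(r^\nu+\sqrt{\sigma_k}).
$$
So this probability tends to zero. By Fatou's lemma and Lemma 2.3, a.s. on $E_{\bar\mu}$ there are infinitely many $k$ with $e_{k+1}>\sigma_kY_k$. This holds for all rational $q_*$ simultaneously.

The penalty is bounded by Theorem 2.2. Hence Lemma 2.1 provides a random rational $q_*$ with $e_{i+1}\ge q_*e_i-\sigma_iX_i$ for all large $i$. For a large $k$ as above and all $l\ge k$, we obtain
$$e_{l+1}\ge q_*^{\,l-k}(e_{k+1}-\sigma_kY_k).$$
Thus $\log(1/e_{l+1})=O(l)$.

On the other hand, $\prod_{i\le l}\rho_i^\nu\le(S_\infty/l)^l$, which means $m_{l+1}\ge m_1(l/S_\infty)^{2l/\nu}$. Since $W_l\ge m_l$, we have $l=O(\log W_l/\log\log W_l)$. This proves 1).

**Case 2: Exponentially growing penalty.** Since $\sum_k\sqrt{\sigma_k}<\infty$, Theorem 2.1(c) and the Borel–Cantelli lemma give
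$$
e_{k+1}\ge k^{-2}m_k^{-1/2}\qquad\text{for all large }k,\text{ a.s. on }E_{\bar\mu}. \tag{14}
$$
On $E_{\mu(\kappa)}$, we eventually have $W_k\ge m_kR_k\ge m_k\mu_k\ge m_ke^{c'k}$, where $c'>0$ depends on $\kappa$. Since $m_k\le m_1\kappa^k$,
$$
W_k^{-1/2+\theta}\le m_k^{-1/2}(m_1\kappa^k)^\theta e^{-c'k(1/2-\theta)}\le k^{-2}m_k^{-1/2}
$$
for small $\theta$ and large $k$. The last claim follows from (14) and $c'k\le\log W_k$. ∎

In Case 2, the penalty tends to infinity, but (14) rules out superlinear convergence. The conclusion of [9, Theorem 2.3, part 2] therefore cannot be reached on these runs.

The next result shows that the exponent $2/\nu$ is critical for every problem satisfying Assumption 1. It also shows that the Monte Carlo exponent is attained between the two regimes of Theorem 2.3.

**Theorem 2.4.** *Suppose Assumptions 1 and 2 hold with $m_k=\ell\lceil(k!)^s\rceil$, $\beta_k=\ell k^3$, and $\mu_1=\ell$, where $s>0$ and $\ell\in\mathbb N$. Suppose the first iteration is local. With probability tending to one as $\ell\to\infty$, the event $E$ occurs and the following hold.*

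*1) If $s<2/\nu$, then $\log\mu_k\asymp k^{1-s\nu/2}$ and $\varepsilon_{k+1}=W_k^{-1/2+o(1)}$.*

*2) If $s>2/\nu$, then $\{\mu_k\}$ is bounded. If the problem is also curved, then $\varepsilon_{k+1}=W_k^{-o(1)}$.*

For $\ell\ge\bar\mu$, the first iteration is local if, for example, $h_{\mathcal A}(u^1)=0$, $\lambda^1\in\mathbb R^\nu$, and $\varepsilon_1\le\delta$.

*Proof.* The ratios $\rho_k\asymp k^{-s/2}$ do not depend on $\ell$. We have $\sum_kp_k\to0$ as $\ell\to\infty$. The quantities $\Theta_\infty$ and $\psi_1\le\Gamma\delta/\sqrt\ell$ are bounded uniformly in $\ell$. By Theorem 2.1(a), all iterations are typical with probability at least $1-C\sum_kp_k$, and then $E_{\bar\mu}$ occurs a.s. Part 2) follows from Theorems 2.2 and 2.3.

Let $s<2/\nu$. Then $S_k\asymp k^{1-s\nu/2}$, and so, with $c$ from (8),
$$\inf_k\,e^{cS_k}\min\{\rho_{k+1},\rho_{k+2}\}>0.$$
Fix $a>0$, and consider the event that all iterations are typical and $\Delta\le a$. If $(\mathrm N_1),\dots,(\mathrm N_k)$ hold, then (8) gives $\mu_{k+1}\ge\ell e^{cS_k-C(a,s)}$. This implies $(\mathrm N_{k+1})$ once $\ell$ exceeds a bound that does not depend on $k$. Condition $(\mathrm N_1)$ also holds for large $\ell$. By induction, all $(\mathrm N_k)$ hold, and Lemma 2.4 yields $\log\mu_k\asymp S_k$.

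It follows that $\mu_k\rho_{k-1}\to\infty$. By (6), we eventually have $\varepsilon_{k+1}/\sigma_k\le\frac12\varepsilon_k/\sigma_{k-1}+X_k$, so $\varepsilon_{k+1}=O(k^{1/4}\sigma_k)$. The lower bound (14) also holds, since it only needs $\sum_k\sqrt{\sigma_k}<\infty$. Moreover, $m_k\le W_k\le km_kN_k=m_k^{1+o(1)}$. This proves 1) outside an event of probability $C/a+o(1)$, and $a$ was arbitrary. ∎

## 3 Application to Quadratic Model Problems

Theorems 2.2 and 2.3 are conditional on convergence. We now remove this condition for two model problems. Let $\mathcal U=\mathbb R\times\mathbb R^\nu$ with points $u=(x,v)$, and let $\xi$ be uniform on $[-\frac12,\frac12]^\nu$. For $\chi\in\{0,1\}$, consider
$$
J(u,\xi)=\tfrac12x^2+\tfrac\chi2|v|^2+\xi^\top v\qquad\text{s.t.}\qquad h(u)=v=0. \tag{15}
$$
The only KKT point is $(0,0)$, and it satisfies Assumption 1. Since $\bar\lambda(b)=-\chi b$, the problem is flat for $\chi=0$. For $\chi=1$, it is strongly convex and curved.

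**Theorem 3.1.** *Fix $\nu\ge1$, parameters $\alpha,\gamma,\tau$, and sequences $\{m_k\},\{\beta_k\}$ as in Assumption 2. The following are equivalent.*

*(i) For every problem with $\nu$ active constraints for which Assumptions 1 and 2 hold, and all initial values, $\{\mu_k\}$ is a.s. bounded on $E$.*

*(ii) $\sum_k(m_k/m_{k+1})^{\nu/2}<\infty$.*

*Moreover, consider (15) with $L_k=1+\mu_k$, $0\in\operatorname{int}B$, and $\mu_1\ge\bar\mu$. From every starting point, $\mathbb P(E)=1$. If (ii) fails and $\chi=0$, then $\mu_k\to\infty$ a.s. If (ii) holds and $\chi=1$, then $e_{k+1}=W_k^{-o(1)}$ a.s.*

*Proof.* By Theorems 2.2 and 2.3, it suffices to prove $\mathbb P(E)=1$. Put $\lambda_k^*=\chi w^k/(\chi+\mu_k)$, so that $|\lambda_k^*|\le|\lambda^k|/2$. With $y=w^k+\mu_kv-\lambda_k^*$ and batch mean $\bar\xi$, an inner step is exactly
$$
x_+=(1-t_k)x,\qquad y_+=\big(1-t_k(\chi+\mu_k)\big)y-t_k\mu_k\bar\xi.
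$$
Here $t_k<1$ and $t_k(\chi+\mu_k)\in[\alpha/2,\alpha]$, so the recursion for $y$ is a uniform contraction.

For every $r>0$, we have $\mathbb P(R_k\le rL_k)\le r/\beta_k$. Hence $R_k/L_k\to\infty$ a.s., which gives $x^k\to0$.

The noise accumulated in $y$ during iteration $k$ has fourth moment $O(m_k^{-2})$. This is summable, so the accumulated noise tends to zero a.s. The initial value of $y$ is $O(1+|\lambda^k|)$, because $\mu_k|v^k|\le\gamma|\lambda^k-w^{k-1}|$. Consequently,
$$|\lambda^{k+1}|\le\big(\tfrac12+o(1)\big)|\lambda^k|+o(1)\qquad\text{a.s.}$$
Thus $\lambda^k\to0$ and $v^{k+1}=(\lambda^{k+1}-w^k)/\mu_k\to0$. ∎

**The experimental parameters.** The computations in [9, Section 3] use
$$
\mu_1=\gamma=10,\quad\tau=0.9,\quad t_k=20/\mu_k,\quad N_k=N_1 2^{k-1},\quad m_k=m_1 2^{k-1},\quad\lambda^1=0,\quad B=[-100,100]^n. \tag{16}
$$
Here $N_k$ does not scale with $\mu_k$, so this choice lies outside Assumption 2. Penalty growth can then destroy convergence itself.

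We take (15) with $\nu=1$ and $\chi=0$, and we equip $\mathbb R^2$ with 20 times the Euclidean metric. In this metric, $t_k$ is exactly the inverse Lipschitz constant of the subproblem gradient.

**Theorem 3.2.** *For this problem and the parameters (16), with any $N_1,m_1\in\mathbb N$ and any starting point with $x^1\ne0$, the iterates $u^k$ converge a.s. to a feasible point $(x^\infty,0)$ with $x^\infty\neq0$. The gradient of the Lagrangian is bounded away from zero near this point, uniformly in the multiplier.*

*Proof.* An inner step multiplies $x$ by $1-1/\mu_k$ and replaces $w^k+\mu_kv$ by $-\bar\xi$. Hence $\lambda^{k+1}$ is minus the mean of the last batch, and $w^k=\lambda^k$ for all $k$. The variables $Z_k=\sqrt{12m_k}\,\lambda^{k+1}$ are independent and converge in law to $\mathcal N(0,1)$.

Let $Y_k=(Z_k-\sqrt2Z_{k-1})/\sqrt3$ and $a=0.9\sqrt2$. For $k\ge3$, the test fails in iteration $k$ exactly when $|Y_k|>a|Y_{k-1}|\,\mu_k/\mu_{k-1}$. For $k\ge4$, consider
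$$
D_k=\{|Y_{k-1}|\le a|Y_{k-2}|,\ \ |Y_k|>a|Y_{k-1}|\}.
$$
On $D_k$, the test passes in iteration $k-1$ and therefore fails in iteration $k$. These events are independent within each residue class modulo 4. By the strong law of large numbers,
$$
\liminf_kk^{-1}\log_{10}\mu_k\ge p_*:=\lim_k\mathbb P(D_k)=\mathbb P\big(|\tilde Y_2|<a|\tilde Y_1|,\ |\tilde Y_3|>a|\tilde Y_2|\big)\quad\text{a.s.}
$$
Here $\tilde Y$ is centered Gaussian with unit variances. Adjacent entries have correlation $-\sqrt2/3$, and $\tilde Y_1,\tilde Y_3$ are independent.

For $s\in\{\pm1\}^3$, put
$$F_1=s_2\tilde Y_2,\qquad F_2=s_3\tilde Y_3-aF_1,\qquad F_3=as_1\tilde Y_1-F_1.$$
Up to a null set, the event defining $p_*$ is the disjoint union of the eight events $\{F_1,F_2,F_3>0\}$. Symmetry and inclusion–exclusion give
$$
2\,\mathbb P(F_1,F_2,F_3>0)=\mathbb P(F_1,F_2>0)+\mathbb P(F_1,F_3>0)+\mathbb P(F_2,F_3>0)-\tfrac12.
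$$
Summed over $s$, the first two terms on the right give
$$2\,\mathbb P(|\tilde Y_3|>a|\tilde Y_2|)+2\,\mathbb P(|\tilde Y_2|<a|\tilde Y_1|)=2.$$
The third term equals $\frac14+\frac1{2\pi}\arcsin r_{\iota\iota'}$, where $\iota=-s_2s_3$, $\iota'=-s_1s_2$, and
$$
r_{\iota\iota'}=\operatorname{corr}(F_2,F_3)=\frac{\sqrt2\,(0.9-\iota/3-0.54\,\iota')}{\sqrt{(2.62-1.2\,\iota)(2.62-1.2\,\iota')}}.
$$
The decimals in this formula are exact. The four correlations are $0.02655\ldots$, $0.67197\ldots$, $0.42099\ldots$, and $0.65651\ldots$. Hence
$$
p_*=\frac1{2\pi}\sum_{\iota,\iota'=\pm1}\arcsin r_{\iota\iota'}>\frac{0.026+0.736+0.434+0.716}{2\pi}>0.304>\log_{10}2.
$$
Since $R_k\le N_12^{k-1}$, we obtain $\sum_kR_k/\mu_k<\infty$ a.s. It follows that
$$x^k\to x^\infty=x^1\prod_k(1-1/\mu_k)^{R_k}\ne0,$$
while $|v^{k+1}|\le1/\mu_k\to0$. Finally, $\partial_x\mathcal L(u,\lambda)=x$ for every $\lambda$. ∎

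**Remark.** The limit does not even satisfy the asymptotic KKT conditions. This does not contradict the theorems of [9], because their summability condition fails a.s. in this example. The statement is asymptotic, and $|x^\infty|$ may be small. It makes no claim about the six-constraint shape problem computed in [9].

## 4 Conclusion

Under Assumptions 1 and 2, we identified exactly which predetermined batch schedules guarantee a bounded penalty parameter. They grow at least factorially. On curved problems, all of them have superpolynomial sample complexity once the penalty reaches $\bar\mu$. In this setting, no schedule guarantees both the bounded-penalty case of [9, Theorem 2.2] and polynomial sample complexity. Geometric schedules lose a power once the penalty is large. Schedules of order $(k!)^s$ with $0<s<2/\nu$ attain the Monte Carlo exponent with high probability from a suitable local start.

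Our analysis requires a strong metric, so it does not apply directly to the weak Steklov–Poincaré metric on smooth curves. It also leaves open vanishing step factors $\alpha_k\to0$, batch sizes chosen from the observed residuals, and the borderline exponent $s=2/\nu$ for problems that are not flat.
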